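# The Price of Near Ties: Exact Second-Order Bayes Risk for Winner Selection and Effect Estimation in Multi-Stage Gaussian Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately an experiment with $T$ units can estimate the effect of the best of $K$ treatments against a control. For fixed means and to first order, the two-stage MUSE design of Xu, Qian and Gao (2025) matches an oracle that knows the best treatment. We determine the second-order term of their mean-squared-error objective, for Gaussian outcomes and on average over independent smooth priors on the means.

For fixed $K\ge2$ and a fixed number $B\ge2$ of stages, the smallest excess over the oracle is $(\Gamma_B^*+o(1))\,T^{\gamma_B-2}$, where $\gamma_B=2^{B-1}/(2^B-1)$ and $\Gamma_B^*$ is explicit. The lower bound covers all $B$-stage designs and all estimators. It is attained with exact conditional unbiasedness by a design that allocates according to the square root of each treatment's probability of being best. The design needs the prior and the true variances only to tune its pilot sizes. With two stages, the optimal relative excess is of order $T^{-1/3}$. The plug-in allocation of MUSE, with two treatments and a balanced pilot of any size, incurs at least order $T^{-1/5}(\log T)^{-2/5}$.

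## 1 Introduction

An experiment with several candidate treatments usually ends by choosing one of them and reporting its effect. Xu, Qian and Gao (2025) proposed to judge such an experiment by the mean-squared error (MSE) between the reported effect and the effect of the truly best treatment. Their design, MUSE, runs a pilot and then minimizes a plug-in version of this MSE. They show that its allocation approaches the oracle Neyman allocation at rate $T^{-1/14}$, and they ask what a sharper analysis or more stages could achieve. This paper determines the limit of such improvements for the MSE itself, averaged over the means.

Three choices shape the answer.

1. First order vs. **second order**. Many designs attain the oracle variance in the limit. The next term is what separates them and determines the pilot size.
2. Fixed gap vs. **near ties**. At a fixed gap, a polynomially large pilot almost never misses the winner, so the conflict between selection and estimation nearly disappears. We average over a smooth prior, which keeps the instances that the pilot cannot resolve.
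3. One design vs. **all designs**. Our lower bound allows known variances, data-dependent stage sizes, randomization and biased estimators.

With two stages, the optimal trade-off has a simple form. A pilot with $m$ units per treatment wastes order $m$ units on inferior treatments. With probability of order $m^{-1/2}$ it leaves two treatments unresolved, and then a constant fraction of the budget must be spent on hedging. Hence

$$\text{Relative excess MSE}\;\asymp\;\underbrace{m/T}_{\text{Pilot waste}}+\underbrace{m^{-1/2}}_{\text{Near ties}} .$$

We prove an exact version of this balance for every fixed number of treatments and stages.

**Contributions.** All results concern Gaussian outcomes and the priors of Assumption 1.

- We prove a lower bound on the excess MSE of every $B$-stage procedure, with an explicit constant (Theorem 4.1).
- We construct a design that attains the constant (Theorem 4.2). Its stage sizes are fixed in advance, and its estimator is exactly unbiased given the selected winner. Its pilot sizes solve a $K$-dimensional convex program, and all later allocations are explicit.
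- We place this optimum between two other bounds.
  - With two treatments and a balanced pilot, the MUSE allocation misses the two-stage optimum by a polynomial factor, whatever the pilot size, allocation floor and estimator (Proposition 1).
  - With equal treatment variances, even a fully sequential design has relative excess at least of order $T^{-1/2}$. This exponent is the limit of the $B$-stage exponents (Proposition 2).

**Organization.** Section 2 gives the model, the criterion and related work. Section 3 builds the design and defines the constants. Section 4 states the results, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Problem formulation

### 2.1 Model

Arm $0$ is the control and arms $1,\dots,K$ are treatments, with $K\ge2$ fixed. A unit assigned to arm $w$ yields an independent $\mathcal N(\mu_w,\sigma_w^2)$ outcome, where $\sigma_w>0$ is fixed. For a treatment $w$, let

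$$\tau_w=\mu_w-\mu_0,\qquad S_w=\sigma_0+\sigma_w,\qquad p_w=\sigma_w/S_w .$$

The best treatment is $w^*=\arg\max_{w\ge1}\mu_w$. Sums, products and maxima over arms run over treatments only. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Assumption 1.** The means $\mu_0,\dots,\mu_K$ are independent and have finite variances. Each $\mu_w$ has a positive density $\pi_w$ such that $\log\pi_w$ has a bounded, continuous second derivative.

Normal and logistic priors qualify, as do Student priors with more than two degrees of freedom. We write $\Pi_w$ for the distribution function of $\pi_w$.

### 2.2 Experiment design

In each stage, a *$B$-stage design* chooses how many units each arm receives. The choice may depend on earlier stages and on a random seed, and stages may be empty. The totals $N_0,\dots,N_K$ sum to $T$. A *procedure* consists of a design, a selected treatment $\hat w$ and an estimate $\hat\tau$.

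An oracle that knows $w^*$ and the variances uses the Neyman allocation and has MSE $S_{w^*}^2/T$. We define the regret

$$\mathrm{Reg}_T=T^2\Big(\mathbb E(\hat\tau-\tau_{w^*})^2-\frac{\mathbb E S_{w^*}^2}{T}\Big),\tag{1}$$

where $\mathbb E$ averages over both the prior and the data. The relative excess MSE equals $\mathrm{Reg}_T/(T\,\mathbb ES_{w^*}^2)$.

As in Xu, Qian and Gao (2025), a procedure is *conditionally unbiased* if

$$\mathbb E[\hat\tau\mid \hat w=w,\ \mu]=\tau_w\quad\text{for every } w \text{ and all means and variances}.\tag{2}$$

Our design satisfies (2). Our lower bounds do not assume it.

Expanding the squares gives, for all $n_0,n>0$,

$$T^2\Big(\frac{\sigma_0^2}{n_0}+\frac{\sigma_w^2}{n}\Big)-TS_w^2=S_w^2\Big\{T-n_0-n+\frac{(n_0-(1-p_w)T)^2}{n_0}+\frac{(n-p_wT)^2}{n}\Big\}.\tag{3}$$

So each unit that serves neither the winner nor the control adds $S_{w^*}^2$ to the regret.

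### 2.3 Literature

The closest work is Xu, Qian and Gao (2025), from which we take the objective, the oracle and requirement (2). For two treatments and a fixed gap, they prove a central limit theorem and an allocation rate. They give no lower bound on the excess MSE. Work on adaptive Neyman allocation (Neyman 1934; Hahn, Hirano and Karlan 2011; Zhao 2023; Yamin 2026) concerns a contrast chosen in advance, so ties play no role there.

Estimation of the largest mean goes back to Blumenthal and Cohen (1968). Blumenthal (1976) chooses a common sample size sequentially, and Zhang, Liu and Shi (2024) analyze upper-confidence-bound sampling at fixed means. Hirano and Porter (2012) show that the kink of the maximum rules out regular and locally unbiased estimation at a tie. We know of no earlier determination of the second-order Bayes risk for this problem over multi-stage designs.

Several ingredients have precedents.

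- The exponent $\gamma_B$ and our stage grid appear in minimax cumulative regret for batched bandits (Perchet et al. 2016; Gao et al. 2019).
- The prior density of ties governs Bayes cumulative regret (Lai 1987) and Bayes simple regret (Komiyama et al. 2024).
- Thall and Wathen (2007) suggested powers of the posterior probability of being best, including the square root, as a practical randomization rule. Offer-Westort, Coppock and Green (2021) adapted posterior-based allocation to the contrast between the winner and a control.
- Cohen and Sackrowitz (1989) showed that second-stage data allow selection data to be reused without conditional bias. We use a simple swap in place of their Rao–Blackwellization.
- Our reduction from estimation to allocation localizes the van Trees inequality (Gill and Levit 1995).

## 3 Experiment design

### 3.1 Design with known variances

This subsection motivates the allocations and defines the constants. The proofs use its definitions and identities, and none of its approximations.

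Suppose that two treatments $v<w$ remain in contention. For $u\in\{v,w\}$, let $\bar u$ be the other one. Suppose that $\mu_w-\mu_v$ has an estimate $z\sqrt V$ with variance $V$. Under a flat prior, the probabilities of being the better treatment are $q_w=\Phi(z)$ and $q_v=\Phi(-z)$.

**Last stage.** The last stage will almost always reveal the winner. We therefore minimize $\sigma_0^2/N_0+q_v\sigma_v^2/N_v+q_w\sigma_w^2/N_w$. The optimal shares are

$$(\alpha_0,\alpha_v,\alpha_w)\;\propto\;\big(\sigma_0,\ \sigma_v\sqrt{q_v},\ \sigma_w\sqrt{q_w}\big).\tag{4}$$

The resulting regret is $Th_1(z)$, where

$$\begin{aligned}h_1(z)&=\big(\sigma_0+\sigma_v\sqrt{q_v}+\sigma_w\sqrt{q_w}\big)^2-q_vS_v^2-q_wS_w^2\\&=2\sigma_0\sum_{u\in\{v,w\}}\sigma_u(\sqrt{q_u}-q_u)+2\sigma_v\sigma_w\sqrt{q_vq_w}.\end{aligned}$$

**Earlier stages.** By (3), a unit on $\bar u$ costs $S_u^2$ when $u$ is the winner. For sample sizes $n_v,n_w$ and $V'=\sigma_v^2/n_v+\sigma_w^2/n_w$, the Cauchy–Schwarz inequality gives

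$$\sum_{u\in\{v,w\}}q_uS_u^2n_{\bar u}\ \ge\ \frac{H(z)}{V'},\qquad H(z)=\big(\sigma_vS_w\sqrt{q_w}+\sigma_wS_v\sqrt{q_v}\big)^2.\tag{5}$$

This waste must be weighed against the cost of staying unresolved. For $b\ge1$, put

$$g_b=\frac1{2^{b+1}-2},\qquad \kappa_b=\frac1{2+2g_b}=\frac12-g_{b+1},$$

and define recursively

$$c_b=\int_{\mathbb R}h_b(z)\,dz,\qquad h_{b+1}(z)=\min_{y>0}\Big\{\frac{H(z)}y+c_b\,\phi(z)\,y^{g_b}\Big\}.\tag{6}$$

The minimizer is $y_b(z)=\{H(z)/(g_bc_b\phi(z))\}^{1/(1+g_b)}$, and $h_{b+1}=(1+1/g_b)H/y_b$. Since $H$ is bounded above and away from zero, every $h_b$ is positive, continuous and integrable.

Let $W_b(V)=c_b\sqrt T\,(TV)^{g_b}$. This will be the cost of near ties, per unit density of ties, when $b$ stages remain. For a stage that is followed by $b\ge1$ more, we take

$$n_u^\circ=\frac{\sigma_u\sqrt{H(z)}}{S_{\bar u}\sqrt{q_{\bar u}}\;V^\circ},\qquad V^\circ=\frac{(TV)^{\kappa_b}\,y_b(z)}{T}.\tag{7}$$

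The split is again a square-root rule, since $n_u^\circ\propto\sigma_uS_u\sqrt{q_u}$. Substitution shows that $\sigma_v^2/n_v^\circ+\sigma_w^2/n_w^\circ=V^\circ$ and

$$\sum_{u\in\{v,w\}}q_uS_u^2n^\circ_{\bar u}+\frac{\phi(z)}{\sqrt V}W_b(V^\circ)=T\,(TV)^{g_{b+1}-1/2}\,h_{b+1}(z).\tag{8}$$

**Pilot stage.** Write $c_b^{vw}$ to show the dependence on the pair. The prior enters through

$$\rho_w=\mathbb E\big[S_{w^*}^2\mathbf 1\{w^*\ne w\}\big],\qquad f_{vw}=\int\pi_v(t)\pi_w(t)\prod_{u\ne v,w}\Pi_u(t)\,dt .$$

Here $\rho_w$ is the expected cost of a pilot unit on $w$, and $f_{vw}$ is the density of a tie between $v$ and $w$ for first place. Define

$$\Gamma_B(a)=\sum_w\rho_wa_w+\sum_{v<w}f_{vw}\,c_{B-1}^{vw}\Big(\frac{\sigma_v^2}{a_v}+\frac{\sigma_w^2}{a_w}\Big)^{g_{B-1}},\qquad \Gamma_B^*=\min_{a\in(0,\infty)^K}\Gamma_B(a).\tag{9}$$

The function $\Gamma_B$ is convex, and it diverges at the boundary and at infinity. So its minimum is attained and positive. Finally, let

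$$\gamma=\gamma_B=\frac12+g_B=\frac{2^{B-1}}{2^B-1},\qquad\text{so that}\qquad \frac12+(1-\gamma)g_{B-1}=\gamma .\tag{10}$$

**Example 1.** Let $K=B=2$, let all variances equal one, and let $\pi_1=\pi_2$. Numerical integration gives

$$c_1=4\int(\sqrt\Phi-\Phi)+2\int\sqrt{\Phi(1-\Phi)}\approx6.05.$$

The optimal pilot has $(c_1f_{12}T/\sqrt{32})^{2/3}\approx1.05\,(f_{12}T)^{2/3}$ units per treatment, and $\Gamma_2^*\approx12.5\,f_{12}^{2/3}$. Under (4), a treatment that trails by two standard errors still receives about 7% of the budget.

### 3.2 Adaptive design

Let $\lambda=\log T$. For $0\le j\le B$, put

$$t_j=T^{(2-2^{1-j})\gamma},\qquad d_j=\lambda^3/\sqrt{t_j}.$$

Then $t_1=T^\gamma$ and $t_B=T$. Direct calculation gives

$$t_{j+1}d_j=\lambda^3T^\gamma\quad(0\le j<B),\qquad \frac{t_{j+1}}T=\Big(\frac{t_j}T\Big)^{\kappa_{B-j-1}}\quad(1\le j\le B-2).\tag{11}$$

Stage $j<B$ has $(K+1)\lceil\lambda t_j\rceil$ units, and the last stage has the remaining $T'$. In every stage, the units not given to a treatment go to the control. The control needs order $T$ units in any case, so it absorbs the slack of the fixed grid. Let $r=\lceil T\lambda^{-4}\rceil$ and $T''=T'-2Kr$. Let $\hat\mu_0$ be the mean of all control outcomes.

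**Algorithm 1 (Square-root design).** The input is $a\in(0,\infty)^K$.

1. **Pilot.** Give $n_{1w}=\lceil a_wt_1\rceil$ units to each treatment. Compute the sample standard deviations $\hat\sigma_0,\dots,\hat\sigma_K$, and use them in place of the true values in all later steps.
2. **Screening.** After stage $j<B$, let $X_{jw}$ be the mean of the $n_{jw}$ outcomes of treatment $w$ in that stage. A sampled treatment *survives* if $X_{jw}\ge\max_vX_{jv}-d_j$, where the maximum is over sampled treatments. Unless exactly two survive, freeze the set of survivors and sample no treatment until the last stage.
3. **Intermediate stages.** If exactly two treatments $v<w$ survive stage $j$, set $V=\sigma_v^2/n_{jv}+\sigma_w^2/n_{jw}$ and $z=(X_{jw}-X_{jv})/\sqrt V$. If $j\le B-2$, their sizes in stage $j+1$ are given by (7) with $b=B-j-1$, clipped to $[t_{j+1}\lambda^{-4},\lambda t_{j+1}]$ and rounded up.
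4. **Last stage, several survivors.** With two survivors, use the shares (4). With more, give the control and each survivor the share $1/(K+1)$. Each survivor $u$ receives $r$ selection units and $M_u=r+\lfloor\alpha_uT''\rfloor$ estimation units. Select the survivor with the largest selection mean, and report its estimation mean minus $\hat\mu_0$.
5. **Last stage, one survivor.** Suppose that $w$ is the only survivor of stage $j$. Select it and give it $M=\lceil\hat pT\rceil$ units, where $\hat p$ is $\hat\sigma_w/(\hat\sigma_0+\hat\sigma_w)$ clipped to $[1/\lambda,1-1/\lambda]$. Put $n=n_{jw}$. Let $\bar Y$ be the mean of the $M$ new outcomes, and let $X'$ be the mean of the first $n$ of them. Report

$$\hat\tau=\frac{nX''+M\bar Y}{n+M}-\hat\mu_0,\qquad X''=\begin{cases}X_{jw},&X'>\max_{v\ne w}X_{jv}+d_j,\\ X',&\text{otherwise.}\end{cases}\tag{12}$$

The algorithm is well defined once $T$ exceeds a threshold that depends only on $(a,B,K)$. Estimator (12) reuses the block that won the screening when a fresh block would also have won it. Discarding that block would cost order $T^\gamma$ and lose the optimal constant.

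## 4 Theory

Section 4.1 gives the exact regret for $B$ stages. Section 4.2 treats the plug-in allocation, and Section 4.3 treats fully sequential designs. Assumption 1 holds throughout. Limits are taken as $T\to\infty$ with $K$, $B$, the variances and the prior fixed.

### 4.1 Exact regret with a fixed number of stages

**Theorem 4.1 (Lower bound).** *Let $B\ge2$. Every sequence of $B$-stage procedures, even one that knows the prior and the variances, satisfies*

$$\liminf_{T\to\infty}T^{-\gamma_B}\,\mathrm{Reg}_T\ge\Gamma_B^*.$$

**Theorem 4.2 (Attainment).** *Let $B\ge2$ and $a\in(0,\infty)^K$. Algorithm 1 satisfies (2) whenever it is defined, and*

$$\limsup_{T\to\infty}T^{-\gamma_B}\,\mathrm{Reg}_T\le\Gamma_B(a).$$

*Hence the smallest regret of a $B$-stage procedure is $(\Gamma_B^*+o(1))T^{\gamma_B}$, whether or not (2) is imposed.*

With two, three and four stages, the optimal relative excess is thus of order $T^{-1/3}$, $T^{-3/7}$ and $T^{-7/15}$. Every additional stage improves the exponent. Conditional unbiasedness and a fixed stage grid cost nothing at this order. A wrong guess of the prior or the variances when choosing $a$ affects only the constant.

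The proof of Theorem 4.1 has two parts. First, we remove a thin neighborhood of the ties with a smooth cutoff and bound posterior variances. This replaces the MSE of an arbitrary estimator by a nonnegative loss that depends only on the allocation and on $w^*$. Second, we bound that loss by backward induction, which produces (6). For Theorem 4.2, we show that the earlier $z$-scores on a near tie behave as independent standard normal variables, so that (8) telescopes across stages. Details are in Appendices B.1–B.3.

### 4.2 Suboptimality of the plug-in allocation

Let $K=2$. From a pilot with $m$ units per arm, MUSE computes the difference $\hat\Delta$ between the means of treatments 2 and 1, and the sample variances. For candidate totals $N$, write $s_u^2=\hat\sigma_u^2/N_u$ and $\zeta_2=-\zeta_1=\hat\Delta/\sqrt{s_1^2+s_2^2}$. MUSE minimizes

$$\hat E(N)=s_0^2+\hat\Delta^2\Phi(-|\zeta_2|)+\sum_{u=1,2}\Big\{s_u^2\Phi(\zeta_u)-\frac{s_u^4\,\phi(\zeta_u)}{s_1^2+s_2^2}\Big(\zeta_u+\frac{\phi(\zeta_u)}{\Phi(\zeta_u)}\Big)\Big\}.\tag{13}$$

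**Proposition 1.** *Let $K=2$, and let $2\le m\le\underline n\le T/3$ be integers that may depend on $T$. Suppose that $N$ minimizes (13) over integer triples with sum $T$ and entries at least $\underline n$. There is a constant $c>0$, depending only on the prior and the variances, such that for all large $T$ and every estimator,*

$$\mathrm{Reg}_T\ge c\,T^{4/5}(\log T)^{-2/5}.$$

The floor $\underline n=m+1$ gives the allocation in Algorithm 1 of Xu, Qian and Gao (2025). Larger floors correspond to the clipping used in their theory. The optimal two-stage regret is of order $T^{2/3}$, so no choice of $m$ or $\underline n$ closes the gap.

The cause is that (13) treats $\hat\Delta$ as the truth. After an inconclusive pilot, it gives one treatment only $O(\underline n\log T)$ units, although that treatment is best with constant probability. Rule (4) gives each contender order $T$ units in the same situation. The proof is in Appendix B.4.

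### 4.3 Fully sequential designs

**Proposition 2.** *Suppose that $\sigma_1=\dots=\sigma_K$. There is a constant $c>0$ such that, for all large $T$, every procedure with any number of stages satisfies $\mathrm{Reg}_T\ge c\sqrt T$.*

Since $\gamma_B\downarrow1/2$, the smallest regret over all procedures is $T^{1/2+o(1)}$ when the treatment variances are equal. The proof is in Appendix B.5.

## 5 Discussion

On average over a smooth prior, the cost of not knowing the winner comes from pilot waste and near ties. For each fixed number of stages, this cost has an exact constant, and a square-root allocation attains it without conditional bias. Several questions remain open.

- **Sequential constant.** Proposition 2 identifies only the exponent, and only for equal treatment variances.
- **Finite samples.** The logarithmic factors in Algorithm 1 were chosen to simplify the proof. We make no claim about its performance at moderate $T$.
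- **Other outcome laws.** Our proof of exact unbiasedness uses the independence of the Gaussian sample mean and sample variance.

## Appendix A: Estimator derivations

**Lemma A.1.** *Let $X,X'$ be independent $\mathcal N(\theta,s^2)$ variables. Let $\mathcal A$ be a half-line, and put $\beta=\mathbb P(X\in\mathcal A)$. Set $X''=X$ if $X'\in\mathcal A$, and $X''=X'$ otherwise. Given $X\in\mathcal A$, the variable $X''$ has law $\mathcal N(\theta,s^2)$. Moreover,*

$$\beta\,\mathrm{Cov}(X'',X'\mid X\in\mathcal A)\le4s^2\sqrt{\min(\beta,1-\beta)}.$$

*Proof.* For a Borel set $D$,

$$\mathbb P(X''\in D,\ X\in\mathcal A)=\beta\,\mathbb P(X\in D\cap\mathcal A)+\beta\,\mathbb P(X'\in D\setminus\mathcal A)=\beta\,\mathbb P(X\in D).$$

This proves the first claim. The conditional covariance is then at most $s^2$, which gives the bound when $\beta\le1/2$.

For the other case, put $U=(X-\theta)/s$. The left side of the bound equals

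$$s^2\big\{(\mathbb E[U;X\in\mathcal A])^2+\beta\,\mathbb E[U^2;X\notin\mathcal A]\big\}.$$

Since $\mathbb E[U;X\in\mathcal A]=-\mathbb E[U;X\notin\mathcal A]$, this is at most $2s^2\,\mathbb E[U^2;X\notin\mathcal A]\le2s^2\sqrt{3(1-\beta)}$. ∎

**Conditional unbiasedness.** Fix $\mu$. The vector $\hat\sigma$ is independent of the pilot means and of all later noise, so we condition on it. The control counts depend only on $\hat\sigma$ and the treatment outcomes. Given these, $\hat\mu_0\sim\mathcal N(\mu_0,\sigma_0^2/N_0)$.

In Step 4, the estimation outcomes affect neither the selection nor the sample sizes. Their mean is therefore conditionally unbiased, with variance $\sigma_{\hat w}^2/M_{\hat w}$.

For Step 5, fix $j$ and $w$. Condition also on the treatment means of earlier stages and on the other treatments' means in stage $j$. If $w$ is sampled in stage $j$, it is the only survivor exactly when

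$$X_{jw}\in\mathcal A=\big(\max_{v\ne w}X_{jv}+d_j,\ \infty\big).$$

Let $\beta_{jw}$ be the conditional probability of this event. On the event, Lemma A.1 shows that $nX''+M\bar Y$ has mean $(n+M)\mu_w$. Its variance is $(n+M)\sigma_w^2+2n^2\,\mathrm{Cov}(X'',X'\mid X_{jw}\in\mathcal A)$. Summing over the ways in which $w$ can be selected proves (2).

**Mean-squared error.** Let $\nu=M_{\hat w}$ in Step 4 and $\nu=n+M$ in Step 5. The same calculation gives

$$\mathbb E(\hat\tau-\tau_{w^*})^2\le\mathbb E(\tau_{\hat w}-\tau_{w^*})^2+\mathbb E\Big[\frac{\sigma_0^2}{N_0}+\frac{\sigma_{\hat w}^2}{\nu}\Big]+\sum_{j<B}\sum_w\mathbb E\Big[\frac{8\sigma_w^2n_{jw}}{M^2}\sqrt{\min(\beta_{jw},1-\beta_{jw})}\Big].\tag{14}$$

In the last sum, $M$ is the size that Step 5 would give to $w$, and a term is zero if $w$ is not sampled in stage $j$.

## Appendix B: Proofs

The positive constants $c,C$ may change from line to line. They depend only on $K$, $B$, the variances and the prior, and in Appendix B.3 also on $a$. A quantity is *negligible* if it is $O(T^{-i})$ for every $i$.

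Taylor's theorem gives $\pi_w(y+t)\ge\pi_w(y)\exp\{t(\log\pi_w)'(y)-Ct^2\}$. Integrating over $t$ shows that $\pi_w$ is bounded. Consequently, two treatment means lie within distance $d$ of each other with probability $O(d)$, and three do so with probability $O(d^2)$.

### B.1 Reduction from estimation to allocation

Let $p_{\min}=\min_w\min(p_w,1-p_w)$. For $1/T\le\delta\le p_{\min}/2$, define

$$\psi_p(n)=\frac{(\max(n,\delta T)-pT)^2}{\max(n,\delta T)},\qquad \ell_w=S_w^2\big\{T-N_0-N_w+\psi_{1-p_w}(N_0)+\psi_{p_w}(N_w)\big\}.$$

For $p\in[\delta,1]$, the function $\psi_p$ is $\delta^{-2}$-Lipschitz and satisfies $\psi_p(n)\le(n-pT)^2/n$. Also $0\le\ell_w\le CT/\delta$.

**Lemma B.1.** *Every procedure satisfies $\mathrm{Reg}_T\ge\mathbb E\ell_{w^*}-C\sqrt T\,\delta^{-3/2}$.*

*Proof.* Put $\eta=(T\delta)^{-1/2}\le1$. Let $\chi(x)=3(x/\eta)^2-2(x/\eta)^3$ on $[0,\eta]$, with $\chi=0$ to the left and $\chi=1$ to the right. Then $\chi$ is $C^1$, and $\chi\,|(\log\chi)''|\le C\eta^{-2}$ on $(0,\eta)$. Set

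$$\chi_w=\chi\big(\mu_w-\max_{v\ne w}\mu_v\big),\qquad \mathbb E_w[\,\cdot\,]=\mathbb E[\chi_w\,\cdot\,].$$

For any design, the likelihood factorizes over the arms. Under the measure $\chi_w\,d\mathbb P$, condition on the data, the seed and the other treatment means. Then $\mu_0$ and $\mu_w$ are independent, with densities proportional to

$$\pi_0(\mu_0)\,e^{-N_0(\mu_0-\bar Y_0)^2/(2\sigma_0^2)}\qquad\text{and}\qquad\chi_w\,\pi_w(\mu_w)\,e^{-N_w(\mu_w-\bar Y_w)^2/(2\sigma_w^2)},$$

where $\bar Y_u$ is the sample mean of arm $u$. For either density $p$, the information inequality and integration by parts give

$$\frac1{\mathrm{Var}(p)}\le\int\frac{(p')^2}{p}=-\int(\log p)''\,p .\tag{15}$$

The boundary term is $p'$. It vanishes at the finite endpoint. It also vanishes along a sequence tending to each infinite endpoint, because $p$ is integrable.

The two conditional variances are therefore at least $\sigma_0^2/(N_0+C)$ and $\sigma_w^2/(N_w+Q)$. Here $Q$ is $C$ plus $\sigma_w^2$ times the conditional mean of $|(\log\chi)''|$. The argument of $\chi$ has a bounded prior density, so $\mathbb E_wQ\le C+C\eta^{-2}\cdot\eta\le C/\eta$.

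The conditional MSE of any estimator of $\tau_w$ is at least the sum of these two variances. Apply (3) with $n_0=N_0+C$ and $n=N_w+Q$, and use the properties of $\psi_p$. This gives

$$\mathbb E_w\big[T^2(\hat\tau-\tau_w)^2-TS_w^2\big]\ge\mathbb E_w\ell_w-C\delta^{-2}/\eta .$$

Now sum over $w$, noting that $\sum_w\chi_w=\chi_{w^*}\le1$. The missing mass satisfies

$$\mathbb E\big[(1-\chi_{w^*})(TS_{w^*}^2+\ell_{w^*})\big]\le C\eta T/\delta.$$

Both error terms equal $C\sqrt T\delta^{-3/2}$. ∎

### B.2 Proof of Theorem 4.1

Take $\delta=1/\lambda$, so that the error in Lemma B.1 is $o(T^\gamma)$. It suffices to bound $\mathbb E\ell_{w^*}$ uniformly over deterministic designs, since we can then average over the seed.

Along with stage 1, reveal $k=\lceil T^{1/4}\rceil$ extra outcomes of each treatment, outside the budget. At the end of any stage, let $\tilde N_u$ and $\bar Y_u$ be the number and the mean of the outcomes seen so far on $u$, including the extra ones. Put $L_w=\ell_w+KkS_w^2$. Then $L_w-\ell_w=o(T^\gamma)$ and $L_w\le C\lambda T$. At the end of every stage,

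$$L_w\ge S_w^2\sum_{u\ne w}\tilde N_u.\tag{16}$$

Fix a pair $v<w$ and a history after which $b$ stages remain. Let $\bar{\mathbb E}$ refer to the following experiment:

- draw the treatment means independently from $\mathcal N(\bar Y_u,\sigma_u^2/\tilde N_u)$;
- draw $\mu_0$ from its posterior;
- continue the design.

Let $u^*$ be the better of $v$ and $w$, and put

$$V=\frac{\sigma_v^2}{\tilde N_v}+\frac{\sigma_w^2}{\tilde N_w},\qquad z=\frac{\bar Y_w-\bar Y_v}{\sqrt V},\qquad x=TV.$$

In this experiment, $u^*=u$ with probability $q_u$.

**Lemma B.2.** *For every $b\ge1$, $A<\infty$ and $\epsilon>0$, there is an $x_0$ with the following property. If $T\ge x_0$, $x\ge x_0$ and $|z|\le A$, then for every design,*

$$\bar{\mathbb E}L_{u^*}\ge(1-\epsilon)\,T\,x^{g_b-1/2}\,h_b(z).$$

*Proof.* Let $b=1$. The history determines the totals $N$. Put $n_u=\max(N_u,\delta T)$ for $u\in\{0,v,w\}$, so that $n_0+n_v+n_w\le(1+3\delta)T$. By (3),

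$$\ell_u\ge T^2(\sigma_0^2/n_0+\sigma_u^2/n_u)-TS_u^2\qquad\text{for }u\in\{v,w\}.$$

The Cauchy–Schwarz inequality now gives $q_v\ell_v+q_w\ell_w\ge T(h_1(z)-C\delta)$. The claim follows because $h_1$ is bounded away from zero on $[-A,A]$.

Assume the claim for $b$. Consider any sequence of designs and histories with $b+1$ stages left, such that $T\to\infty$, $x\to\infty$ and $|z|\le A$. It suffices to find a subsequence along which

$$\bar{\mathbb E}L_{u^*}\ge(1-o(1))\,Tx^{-\kappa_b}h_{b+1}(z).$$

Use primes for quantities after the next stage. The history determines $\tilde N'$ and $x'\le x$. By conjugacy, the conditional law of the means after that stage again has the form above, and

$$z'\sim\mathcal N\big(z\sqrt{x/x'},\ x/x'-1\big).$$

Along a subsequence, one of three cases holds.

*Case 1: $x'$ is bounded.* By (16) and (5), $\bar{\mathbb E}L_{u^*}\ge TH(z)/x'\ge cT$. This is of larger order than $Tx^{-\kappa_b}$.

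*Case 2: $x'/x$ is bounded away from zero.* Then $z'$ has a bounded second moment, so for some fixed $A'$ we have $|z'|\le A'$ with probability at least $1/2$. The induction hypothesis gives a lower bound of order $Tx^{g_b-1/2}$. This is of larger order than $Tx^{-\kappa_b}$, because $g_b>g_{b+1}$.

*Case 3: $x'\to\infty$ and $x'/x\to0$.* Fix $A'$. Uniformly on $[-A',A']$, the density of $z'$ is $(1+o(1))\phi(z)\sqrt{x'/x}$. In particular, the event $\{|z'|\le A'\}$ has probability $o(1)$. Use the induction hypothesis on this event, and use (16) and (5) on its complement. Since $q_v$ and $q_w$ are bounded away from zero,

$$\bar{\mathbb E}L_{u^*}\ge(1-o(1))\,T\Big\{\frac{H(z)}{x'}+\phi(z)\,x^{-1/2}(x')^{g_b}\int_{-A'}^{A'}h_b\Big\}.$$

Substitute $x'=x^{\kappa_b}y$. Both terms then carry the factor $x^{-\kappa_b}$. The integral is arbitrarily close to $c_b$ for large $A'$, so (6) completes the induction. ∎

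*Proof of Theorem 4.1.* Let $m_u$ be the nonrandom value of $\tilde N_u$ after stage 1. By (16), $\mathbb EL_{w^*}\ge\sum_u\rho_um_u$. We may therefore assume that $k\le m_u\le CT^\gamma$ for all $u$. Then $V\to0$ and $x\to\infty$ for every pair.

Fix $A$ and put $\xi=\lambda T^{-1/8}$. Let $F_{vw}$ be the event that, after stage 1, the pair has $|z|\le A$ and every other treatment has $\bar Y_u<\min(\bar Y_v,\bar Y_w)-2\xi$. These events are disjoint, and their probabilities tend to zero. By (16), the complement of their union contributes at least $(1-o(1))\sum_u\rho_um_u$ to $\mathbb EL_{w^*}$.

The treatment means $\mu$ and their sample means $y$ have joint density $\pi(\mu)\varphi(\mu-y)$. Here $\pi=\prod_u\pi_u$, and $\varphi$ is the centered normal density with variances $\sigma_u^2/m_u$. The rest of the stage-1 data is independent of $(\mu,y)$.

Let $\underline\pi(y)$ be the minimum of $\pi$ over the cube $\|\mu-y\|_\infty\le\xi$. For $y\in F_{vw}$, we have $w^*=u^*$ on this cube. The $\varphi$-mass outside the cube is negligible, and $L_u\le C\lambda T$. Lemma B.2 with $b=B-1$ therefore gives

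$$\mathbb E[L_{w^*};F_{vw}]\ge(1-o(1))\,Tx^{g_{B-1}-1/2}\int_{F_{vw}}\underline\pi(y)\,h_{B-1}(z)\,dy-o(1).$$

Substitute $y_w=y_v+z\sqrt V$. By Fatou's lemma and the continuity of $\pi$,

$$\liminf_{T\to\infty} V^{-1/2}\int_{F_{vw}}\underline\pi(y)\,h_{B-1}(z)\,dy\ \ge\ f_{vw}\int_{-A}^Ah_{B-1}.$$

Given $\epsilon>0$, take $A$ large. For all large $T$, we obtain $\mathbb E[L_{w^*};F_{vw}]\ge(1-\epsilon)f_{vw}W_{B-1}(V)$ for every pair. Adding the contributions and using (10),

$$\mathbb EL_{w^*}\ge(1-\epsilon)\,T^\gamma\,\Gamma_B(m/T^\gamma)\ge(1-\epsilon)\,\Gamma_B^*\,T^\gamma .\qquad∎$$

### B.3 Proof of Theorem 4.2

Appendix A proved (2). To bound the regret, define two events.

- $\mathcal G$: every arm satisfies $|\hat\sigma_u/\sigma_u-1|\le\lambda/\sqrt{t_1}$.
- $\mathcal E$: every mean computed in Step 2 satisfies $|X_{ju}-\mu_u|\le d_j/2$.

Chi-square tail bounds show that $\mathbb P(\mathcal G^c)$ is negligible. For large $T$, every sampled treatment has $t_j\lambda^{-4}\le n_{ju}\le\lceil\lambda t_j\rceil$. Gaussian tail bounds then show that $\mathbb P(\mathcal E^c\mid\mu,\hat\sigma)$ is uniformly negligible.

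On $\mathcal E$, the treatment $w^*$ always survives, and every survivor of stage $j$ has mean within $2d_j$ of $\mu_{w^*}$. Hence

$$\mathbb P(\mathcal E,\text{ treatments are sampled in stage } j)\le Cd_{j-1},\qquad 1\le j<B.\tag{17}$$

**Part 1: selection and swap errors.** On $\mathcal E$, a wrong treatment $v$ can be selected only in Step 4. This has conditional probability at most $\exp\{-cr(\mu_{w^*}-\mu_v)^2\}$. The priors have bounded densities and finite variances, so

$$\mathbb P(\hat w\ne w^*)\le Cr^{-1/2},\qquad\mathbb E(\tau_{\hat w}-\tau_{w^*})^2\le Cr^{-3/2}.$$

Since $M_u\ge r$, replacing $\sigma_{\hat w}^2/M_{\hat w}$ by $\sigma_{w^*}^2/M_{w^*}$ on $\mathcal E$ changes (14) by at most $Cr^{-3/2}$.

Next consider the last sum in (14). Suppose that all gaps between treatment means exceed $3d_j$. Outside a negligible event, the endpoint of $\mathcal A$ is then at distance at least $d_j$ from $\mu_w$, which makes $\min(\beta_{jw},1-\beta_{jw})$ negligible. The remaining values of $\mu$ have probability $O(d_j)$, and $M\ge cT$ on $\mathcal G$. So $T^2$ times the sum is at most $C\sum_{j<B}\lambda t_jd_j=O(\lambda^4\sqrt T)$.

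It follows that

$$\mathrm{Reg}_T\le\mathbb E[\Lambda;\mathcal E\cap\mathcal G]+O(\lambda^6\sqrt T),\qquad\Lambda=T^2\Big(\frac{\sigma_0^2}{N_0}+\frac{\sigma_{w^*}^2}{\nu^*}\Big)-TS_{w^*}^2,$$

where $\nu^*=M_{w^*}$ in Step 4 and $\nu^*=n+M$ in Step 5.

**Part 2: reduction to pairs.** We work on $\mathcal E\cap\mathcal G$ and split by the final number of survivors.

*Three or more survivors.* This has probability $O(d_1^2)$, and $\Lambda\le CT$. The contribution is $O(\lambda^6T^{1-\gamma})=o(T^\gamma)$.

*One survivor, found at stage $j$.* Apply (3). Its two squared terms are at most $C\lambda^2(T/t_1+t_j^2/T)$. By (17) and (11), they contribute $o(T^\gamma)$.

The term $T-N_0-\nu^*$ counts the units on inferior treatments, together with the units on $w^*$ in stages $i<j$. By (17), the latter contribute at most $C\sum_{i<B}\lambda t_id_i=o(T^\gamma)$. The inferior pilot units contribute at most $\sum_u\rho_un_{1u}$. If $w^*=u$, the inferior units of a stage $i$ with $2\le i<B$ cost

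$$\Omega_i(u)=S_u^2\,n_{i\bar u}.$$

*Two survivors.* If $w^*=u$, then $\Lambda$ equals

$$\Omega_B(u)=T^2(\sigma_0^2/N_0+\sigma_u^2/M_u)-TS_u^2,$$

which is nonnegative by (3).

Let $\mathcal S_j^{vw}$ be the event that exactly $v$ and $w$ survive stage $j$. We have shown that

$$\mathrm{Reg}_T\le T^\gamma\sum_u\rho_ua_u+\sum_{v<w}\sum_{j=1}^{B-1}\mathbb E\big[\Omega_{j+1}(w^*);\ \mathcal E\cap\mathcal G\cap\mathcal S_j^{vw}\big]+o(T^\gamma).\tag{18}$$

**Part 3: integration over the gap.** Fix a pair, and condition on a value of $\hat\sigma$ in $\mathcal G$. All bounds below are uniform in this value. Put $\Delta=\mu_w-\mu_v$. Define $V_i$ and $z_i$ from stage $i$ as in Step 3, but with the true variances.

While the pair is sampled, $V_1$ is constant and the sizes in stage $i+1$ are functions of $z_1,\dots,z_i$. Let

$$\mathcal Z_j=\{(z_1,\dots,z_j):\ |z_i|\sqrt{V_i}\le d_i\text{ for all } i\le j\}.$$

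Given $\mu$, the sub-density of $(z_1,\dots,z_j)$ on $\mathcal S_j^{vw}$ is at most $\mathbf 1_{\mathcal Z_j}\prod_{i\le j}\phi(z_i-\Delta/\sqrt{V_i})$.

On $\mathcal E\cap\mathcal S_j^{vw}$, we have $w^*\in\{v,w\}$ and $|\Delta|\le2d_j$. The sub-density of $\Delta$ on $\{w^*\in\{v,w\}\}$ is

$$\int\pi_v(t)\,\pi_w(t+\Delta)\prod_{u\ne v,w}\Pi_u\big(t+\max(\Delta,0)\big)\,dt .$$

By dominated convergence, it tends to $f_{vw}$ as $\Delta\to0$.

Since $V_i\ge c/(\lambda t_i)$, we have $|z_i|\le C\lambda^4$ on $\mathcal Z_j$. For $i<j$, we also have $|\Delta|/\sqrt{V_i}\le C\lambda^4\sqrt{t_i/t_j}$, which is polynomially small. Thus $\phi(z_i-\Delta/\sqrt{V_i})=(1+o(1))\phi(z_i)$ uniformly for $i<j$.

The remaining factor $\phi(z_j-\Delta/\sqrt{V_j})$ integrates to $\sqrt{V_j}\,q_w(z_j)$ over $\Delta>0$, and to $\sqrt{V_j}\,q_v(z_j)$ over $\Delta<0$. As $\Omega_{j+1}\ge0$, the corresponding term of (18) is at most $(1+o(1))f_{vw}I_j$, where

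$$I_j=\int_{\mathcal Z_j}\sqrt{V_j}\sum_{u\in\{v,w\}}q_u(z_j)\,\Omega_{j+1}(u)\prod_{i<j}\phi(z_i)\,dz_1\cdots dz_j .$$

**Part 4: telescoping.** Put $b=B-j-1$ and $W_0\equiv0$. We claim that, uniformly on $\mathcal Z_j$,

$$\sum_{u\in\{v,w\}}q_u(z_j)\Omega_{j+1}(u)+\frac{\phi(z_j)}{\sqrt{V_j}}W_b(V_{j+1})\le(1+o(1))\,T(TV_j)^{g_{b+1}-1/2}h_{b+1}(z_j)+\frac{Ct_{j+1}}{\lambda^4}.\tag{19}$$

Replacing $\sigma$ by $\hat\sigma$ moves $z_j$ by $O(\lambda^5/\sqrt{t_1})$. The logarithmic derivatives of $\phi$, $q_v$ and $q_w$ are $O(1+|z|)$. Each of these functions therefore changes by a factor $1+O(\lambda^9/\sqrt{t_1})$. The constants $c_b$ are continuous in $\sigma$, by dominated convergence.

Suppose that $b\ge1$. Before clipping, the sizes used are then $(1+o(1))n_u^\circ$. Since $1/(1+g_b)\ge2/3$, the ratio $\phi^{1/(1+g_b)}/\sqrt{q_{\bar u}}$ is bounded. By (7) and (11),

$$n_u^\circ\le CT(TV_j)^{-\kappa_b}\le C\sqrt\lambda\,t_{j+1}.$$

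So the upper clip is inactive for large $T$, and

$$(1-o(1))\,n_u^\circ\le n_{j+1,u}\le(1+o(1))\,n_u^\circ+2t_{j+1}\lambda^{-4}.$$

In particular $V_{j+1}\le(1+o(1))V^\circ$, and (19) follows from (8).

Suppose that $b=0$. Then $N_0\ge\alpha_0T''$ and $M_u\ge\alpha_uT''$, with $T''=T(1-O(\lambda^{-4}))$. The shares used are within a factor $1+O(\lambda^{-4})$ of those in (4). The left side of (19) is thus at most $Th_1(z_j)+CT\lambda^{-4}$. This proves the claim.

Define $J_1=W_{B-1}(V_1)$, $J_B=0$, and

$$J_j=\int_{\mathcal Z_{j-1}}W_{B-j}(V_j)\prod_{i<j}\phi(z_i)\,dz_1\cdots dz_{j-1}\qquad(1<j<B).$$

Multiply (19) by $\sqrt{V_j}\prod_{i<j}\phi(z_i)$ and integrate over $\mathcal Z_j$, starting with $z_j$. The range of $z_j$ has length $2d_j/\sqrt{V_j}$. By (11), the last term therefore contributes at most $CT^\gamma/\lambda$. We obtain

$$I_j+J_{j+1}\le(1+o(1))J_j+o(T^\gamma).$$

Backward induction gives $\sum_jI_j\le(1+o(1))J_1+o(T^\gamma)$. By (10),

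$$J_1\le c_{B-1}^{vw}\Big(\frac{\sigma_v^2}{a_v}+\frac{\sigma_w^2}{a_w}\Big)^{g_{B-1}}T^\gamma .$$

Substituting into (18) yields $\mathrm{Reg}_T\le(\Gamma_B(a)+o(1))T^\gamma$. ∎

### B.4 Proof of Proposition 1

Lemma B.1 with $\delta=p_{\min}/2$ gives $\mathrm{Reg}_T\ge c\underline n-C\sqrt T$. We may therefore assume that $\underline n\le T^{4/5}\lambda^{-2/5}$. Put $n=\lceil32(\sigma_1^2+\sigma_2^2)\,\underline n\,\lambda\rceil$, which exceeds $\underline n$ for large $T$.

Let $y_1,y_2$ be the pilot means. Let $F$ be the event that

$$y_1\in[0,1],\qquad \sqrt m\,\hat\Delta\in[1,2],\qquad\hat\sigma_u\in[\sigma_u/2,\,2\sigma_u]\quad(u=1,2).$$

**One treatment is undersampled on $F$.** Any candidate with $N_1,N_2\ge n$ has $\zeta_2^2\ge8\lambda$. For $\zeta\ge1$, we have $\phi(\zeta)/(2\zeta)\le\Phi(-\zeta)\le\phi(\zeta)/\zeta$. Hence such a candidate satisfies

$$|\hat E(N)-s_0^2-s_2^2|\le C\zeta_2\,\phi(\zeta_2)\le CT^{-3}.$$

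Suppose that a minimizer had $N_1,N_2>2n$. Moving $n$ units from arm 1 to arm 2 would be feasible and would reduce $s_2^2$ by at least $cT^{-2}$. This contradicts minimality for large $T$. So $\min(N_1,N_2)\le2n$ on $F$.

**That treatment is often the best.** Let $\varphi$ be the density of the errors of the two pilot means. For every $y$ allowed by $F$ and each $u\in\{1,2\}$,

$$\int\mathbf 1\{w^*=u\}\,\pi_1(\mu_1)\pi_2(\mu_2)\,\varphi(\mu-y)\,d\mu\ge c.$$

Indeed, the prior density is bounded below on the cube $\|\mu-y\|_\infty\le3/\sqrt m$, and within this cube each ordering of the means has $\varphi$-mass at least $c$.

The allowed $y$ have Lebesgue measure $m^{-1/2}$. The condition on $\hat\sigma$ is independent of $(\mu,y)$ and has probability at least $c$, uniformly in $m\ge2$. Since the pilot determines $N$, it follows that $\mathbb P(N_{w^*}\le2n)\ge c/\sqrt m$.

**Conclusion.** Apply Lemma B.1 with $\delta=2n/T$. On $\{N_{w^*}\le2n\}$ we have $\ell_{w^*}\ge cT^2/n$, so

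$$\mathrm{Reg}_T\ge\frac{cT^2}{n\sqrt m}-\frac{CT^2}{n^{3/2}}.$$

The first term dominates because $n/m\ge c\lambda$. Using $m\le\underline n$, we conclude that

$$\mathrm{Reg}_T\ge cT^2\,\underline n^{-3/2}\lambda^{-1}\ge cT^{4/5}\lambda^{-2/5}.\qquad∎$$

### B.5 Proof of Proposition 2

Let $\sigma$ be the common treatment standard deviation, and put $S=\sigma_0+\sigma$. We may assume that the MSE is finite. Write $\tau^*(\mu)=\max_w\mu_w-\mu_0$. Let $\partial$ denote differentiation in the direction $(-\sigma_0,\sigma,\dots,\sigma)$, so that $\partial\tau^*=S$ everywhere.

Applying $\partial$ to the log joint density of $\mu$ and the data gives a score $Z=Z_{\rm lik}+Z_{\rm prior}$. Whichever arm it receives, each unit adds a signed standardized residual to $Z_{\rm lik}$. Thus, given $\mu$, the variable $Z_{\rm lik}$ has mean zero and variance $T$. For fixed data, it is affine in $\mu$. By (15), $\iota=\mathbb EZ_{\rm prior}^2$ is finite.

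Hence $\mathbb EZ^2=T+\iota$, and integration by parts gives $\mathbb E[(\hat\tau-\tau^*)Z]=S$. Put $\omega=S/(T+\iota)$ and $e(\mu)=\hat\tau-\tau^*(\mu)-\omega Z_{\rm lik}(\mu)$. Then

$$\mathbb E(\hat\tau-\tau^*)^2=\frac{S^2}{T+\iota}+\mathbb E(\hat\tau-\tau^*-\omega Z)^2\ \ge\ \frac{S^2}T+\frac12\,\mathbb E\,e(\mu)^2-\frac C{T^2}.\tag{20}$$

It remains to show that an affine correction cannot remove the kink of $\tau^*$. Let $\varepsilon=\sigma/(2\sqrt T)$. Consider the set of $\mu$ with

$$\mu_0,\mu_1\in[0,1],\qquad|\mu_2-\mu_1|\le\varepsilon/2,\qquad\mu_u\in[-1,0]\quad(u\ge3).$$

This set has Lebesgue measure $\varepsilon$. For $\mu$ in the set, let $\mu^\pm$ be $\mu$ with $\mu_2$ shifted by $\pm\varepsilon$. For any fixed data,

$$|e(\mu^+)-2e(\mu)+e(\mu^-)|=\varepsilon-|\mu_2-\mu_1|\ge\varepsilon/2 .$$

So at least one of the three values has magnitude at least $\varepsilon/8$.

The Kullback–Leibler divergence between the data laws under $\mu$ and $\mu^\pm$ is at most $T\varepsilon^2/(2\sigma^2)=1/8$. By Pinsker's inequality, both total variation distances are at most $1/4$. The three laws therefore share mass at least $1/2$, and the three second moments of $e$ sum to at least $\varepsilon^2/128$.

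The prior density is bounded below on a neighborhood of the set. Integrating gives $\mathbb E\,e(\mu)^2\ge c\varepsilon^3$. By (20), $\mathrm{Reg}_T\ge c\sqrt T-C$, which proves the claim. ∎
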